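# Ranked Stable Fixpoints of Non-Deterministic Operators on Finite Lattices and Their Application in Disjunctive Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Every normal logic program has a three-valued stable model, and approximation fixpoint theory (AFT) derives this from the Knaster–Tarski theorem. The guarantee is lost for disjunctive programs and for non-deterministic operators. In this paper, we restore it on finite lattices. We define *ranked* stable fixpoints and prove, by Brouwer's theorem, that every non-deterministic approximating operator on a finite lattice has one. For finite disjunctive programs, the resulting semantics is never empty, has the answer sets as its total models, and satisfies a module theorem. It coincides with the three-valued stable semantics on normal programs and with the perfect model semantics on stratified programs. In exchange, the set of undefined atoms need not be minimal. We also identify limits that apply to every semantics obeying two elementary postulates. For finite programs with purely negative bodies, finding an interpretation that obeys them is PPAD-complete. For a six-rule program with a function symbol, no such interpretation exists.

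## 1 Introduction

Logic programming uses a third truth value so that every program has a meaning. A normal program may lack answer sets, but it has a three-valued stable model. Moreover, a paradox in one part of the program does not affect the parts that are independent of it. Approximation fixpoint theory [8] obtains the existence of such models algebraically, for operators on complete lattices.

With disjunction, the third truth value no longer serves this purpose. Przymusinski [17], who introduced three-valued stable models of disjunctive programs, observed that they may fail to exist. A standard example is

$$\mathcal P_0=\{\,p\lor q\lor r\leftarrow;\quad p\leftarrow\neg q;\quad q\leftarrow\neg r;\quad r\leftarrow\neg p\,\}.$$

Heyninck, Arieli and Bogaerts [12] extended AFT to non-deterministic operators and met the same obstacle. Their stable operator is not monotonic and may have no fixpoint. They recover existence by passing to *states*, which describe sets of interpretations, but a state does not provide a model.

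This paper asks whether existence can be recovered for the models themselves, while keeping the answer sets, the semantics of normal programs, and modularity. The answer is positive for finite programs, and the proof is topological. The contributions are the following:

1. We define ranked stable fixpoints and show that every non-deterministic approximating operator on a finite lattice has one (Theorem 2). For symmetric operators they include all consistent stable fixpoints and add no exact ones. If the operator is also deterministic, they add nothing (Theorem 3).
2. For finite disjunctive programs we obtain a non-empty set of founded three-valued models. It contains Przymusinski's models, has the answer sets as its total members, and gives the standard semantics on normal and on stratified programs (Theorem 4).
3. This semantics satisfies a module theorem that allows negative cycles between modules (Theorem 5). Brave reasoning is $\Sigma^P_2$-complete, as it is for answer sets (Theorem 6).
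4. We state two postulates for programs with purely negative bodies. For finite programs, finding an interpretation that obeys them is PPAD-complete, that is, polynomially equivalent to finding an approximate Brouwer fixpoint (Theorem 7).
5. For infinite programs of this kind, the postulates can be met if every atom occurs in finitely many heads. One atom that occurs in infinitely many heads can make them contradictory (Theorem 8).

**Relation with previous work on non-deterministic AFT.** We use the operators and the lower stable bounds of [12], and change the construction of the upper bound. The new upper bound need not be minimal, so a program can gain models even if it already has three-valued stable models. Remark 2 shows that our modularity results cannot hold without such a gain.

**Outline of this paper.** Section 2 gives the background. Section 3 proves a fixpoint theorem, which Section 4 applies to ranked stable fixpoints. Section 5 treats disjunctive programs, and Section 6 proves the limitative results. Section 7 discusses related work, and Section 8 concludes.

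## 2 Background and Preliminaries

We fix the notation for programs (Section 2.1) and for operators (Section 2.2).

### 2.1 Disjunctive Logic Programming

A *rule* $r$ has the form
$$\bigvee H(r)\leftarrow\bigwedge B^+(r)\land\bigwedge_{b\in B^-(r)}\neg b,$$
where $H(r)\neq\emptyset$, $B^+(r)$ and $B^-(r)$ are finite sets of atoms. A *program* $\mathcal P$ is a set of rules over a set $\mathcal A$ of atoms. Both $\mathcal P$ and $\mathcal A$ are finite, except in Section 6.2.

A program is *normal* if its heads are singletons, *positive* if every $B^-(r)$ is empty, and *negative* if every $B^+(r)$ is empty. It is *stratified* if atoms can be given levels so that, in each rule, the head atoms share one level, the atoms of $B^+(r)$ have at most that level, and those of $B^-(r)$ have a smaller one.

For $z\subseteq\mathcal A$, the *reduct* $\mathcal P^z$ consists of the rules with $B^-(r)\cap z=\emptyset$, with their negative literals deleted. An *answer set* is a set $x$ that is a minimal model of $\mathcal P^x$. The answer sets of a stratified program are its perfect models [17].

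An *interpretation* is a pair $(x,y)$ with $x\subseteq y\subseteq\mathcal A$. Atoms in $x$ are true, those in $y\setminus x$ are undefined, and the others are false. Formulas are evaluated in Kleene's strong logic. An interpretation is:

- *total*, if $x=y$;
- a *model*, if $x$ is a model of $\mathcal P^y$ and $y$ is a model of $\mathcal P^x$;
- a *weakly supported model*, if it is a model and each atom $a\in y$ occurs in the head of a rule whose body is at least as true as $a$;
- a *three-valued stable model* [17], if $x$ is a minimal model of $\mathcal P^y$ and $y$ is minimal among the models of $\mathcal P^x$ that contain $x$.

The last condition says that $(x,y)$ is a truth-minimal model of its three-valued reduct.

### 2.2 Non-Deterministic Approximation Fixpoint Theory

Let $\langle\mathcal L,\le\rangle$ be a finite lattice. A pair $(x,y)$ is *consistent* if $x\le y$, and $[x,y]$ denotes $\{z\mid x\le z\le y\}$. We write $(x,y)\le_i(x',y')$ if $x\le x'$ and $y'\le y$. Sets of elements are compared as follows:

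- $X\preceq^S Y$ if each element of $Y$ is above an element of $X$;
- $X\preceq^H Y$ if each element of $X$ is below an element of $Y$;
- $(X,Y)\preceq^A_i(X',Y')$ if $X\preceq^S X'$ and $Y'\preceq^H Y$.

A *non-deterministic approximating operator* (ndao) [12] maps each $(x,y)\in\mathcal L^2$ to a pair of non-empty sets $\mathcal O_l(x,y),\mathcal O_u(x,y)\subseteq\mathcal L$. It is required to be monotonic from $\le_i$ to $\preceq^A_i$ and to satisfy $\mathcal O_l(x,x)=\mathcal O_u(x,x)$. It is *symmetric* if $\mathcal O_u(x,y)=\mathcal O_l(y,x)$, and *deterministic* if all these sets are singletons. A *fixpoint* is a pair with $x\in\mathcal O_l(x,y)$ and $y\in\mathcal O_u(x,y)$.

Let $C(z)$ be the set of minimal elements $w$ such that $w\in\mathcal O_l(w,z)$. For symmetric $\mathcal O$, a pair $(x,y)$ is a *stable fixpoint* if $x\in C(y)$ and $y\in C(x)$. We also use the set of pre-fixpoints
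$$\mathrm{Pre}(z)=\{w\mid \mathcal O_l(w,z)\preceq^S\{w\}\}.$$

**Lemma 1** ([12]). *$C(z)$ is the set of minimal elements of $\mathrm{Pre}(z)$.*

*Proof.* If $w'\in\mathcal O_l(w,z)$ and $w'\le w$, then $w'\in\mathrm{Pre}(z)$ by monotonicity. So minimal pre-fixpoints of $\mathcal O_l(\cdot,z)$ are fixpoints. Conversely, every fixpoint is a pre-fixpoint and hence lies above a minimal one. ∎

A program $\mathcal P$ induces a symmetric ndao $\mathcal{IC}_{\mathcal P}$ on $\wp(\mathcal A)$ [12]. To obtain $\mathcal{IC}^l_{\mathcal P}(x,y)$, take the heads of the rules with $B^+(r)\subseteq x$ and $B^-(r)\cap y=\emptyset$, and collect all subsets of their union that meet each of them. For this ndao, $\mathrm{Pre}(z)$ is the set of models of $\mathcal P^z$. Its consistent stable fixpoints are therefore three-valued stable models. The converse can fail (Example 2), and our results cover both notions.

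## 3 A Fixpoint Theorem for Operators with a Single Upper Bound

Monotonicity alone does not guarantee a consistent fixpoint [12, Section 4.2]. We show that one exists when only the lower bound is non-deterministic. The main step is a statement about arbitrary self-maps of a finite lattice.

**Lemma 2.** *For every map $c:\mathcal L\to\mathcal L$ there is a consistent pair $(x,y)$ such that*

*(a) $c(z)\le x$ for some $z\in[x,y]$, and*

*(b) $y\le\bigvee_{z\in[x,y]}c(z)$.*

*Proof.* Choose $J\subseteq\mathcal L$ such that every element is the join of the members of $J$ below it. For a powerset lattice, take the singletons. Let $n=|J|$. For $t\in[0,1]^J$ and $\theta\in(\frac13,\frac23)$, put
$$z_\theta(t)=\bigvee\{e\in J\mid t_e>\theta\}.$$
With $\lambda$ denoting Lebesgue measure, define $g:[0,1]^J\to[0,1]^J$ by
$$g_e(t)=\min\Big\{1,\ 3(n+1)\,\lambda\big\{\theta\in(\tfrac13,\tfrac23)\ \big|\ e\le c(z_\theta(t))\big\}\Big\}.$$
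We have $z_\theta(t)=z_\theta(t')$ unless $\theta$ lies between $t_e$ and $t'_e$ for some $e$. So $g$ is Lipschitz in the maximum norm, with constant $3n(n+1)$. By Brouwer's theorem it has a fixpoint. We only need a point $t$ with $\|g(t)-t\|_\infty\le\frac14$. Put
$$x=\bigvee\{e\mid t_e\ge\tfrac23\},\qquad y=\bigvee\{e\mid t_e>\tfrac13\}.$$
Then $x\le z_\theta(t)\le y$ for every $\theta$.

As $\theta$ varies, $z_\theta(t)$ takes at most $n+1$ values. One of them, say $z$, is taken on a set of measure at least $\frac1{3(n+1)}$. Every $e\in J$ below $c(z)$ then has $g_e(t)=1$, so $t_e\ge\frac34$ and $e\le x$. This proves (a).

If $t_e>\frac13$, then $g_e(t)>0$, so $e\le c(z_\theta(t))$ for some $\theta$. This proves (b). ∎

**Theorem 1.** *Let $\mathcal S$ map the consistent pairs of a finite lattice to pairs of sets, monotonically from $\le_i$ to $\preceq^A_i$. Suppose that $\mathcal S_u(x,y)$ is always a singleton $\{h(x,y)\}$, and that $\mathcal S_l(z,z)\preceq^S\{h(z,z)\}$ for every $z$. Then $\mathcal S$ has a consistent fixpoint.*

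*Proof.* Choose $c(z)\in\mathcal S_l(z,z)$ with $c(z)\le h(z,z)$, and let $(x,y)$ be given by Lemma 2. For $z\in[x,y]$ we have $(x,y)\le_i(z,z)$. Hence $\mathcal S_l(x,y)\preceq^S\{c(z)\}$ and $c(z)\le h(z,z)\le h(x,y)$. By (a) and (b),
$$\mathcal S_l(x,y)\preceq^S\{x\}\quad\text{and}\quad y\le h(x,y).\tag{1}$$

Given any consistent pair satisfying (1), choose $x'\in\mathcal S_l(x,y)$ with $x'\le x$, and put $y'=h(x,y)$. Then $(x',y')$ is consistent and $(x',y')\le_i(x,y)$. By monotonicity, $\mathcal S_l(x',y')\preceq^S\{x'\}$ and $y'\le h(x',y')$, so $(x',y')$ again satisfies (1). Since the lattice is finite, repeating this step leads to a pair that it leaves unchanged. That pair is a fixpoint. ∎

Note the direction of the iteration. Deterministic AFT starts at $(\bot,\top)$ and gains precision. Here the iteration loses precision, and Brouwer's theorem supplies a consistent starting point.

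## 4 Ranked Stable Semantics

We now construct a stable operator to which Theorem 1 applies. To obtain modularity, we work component by component (Section 4.1). Section 4.2 proves existence, and Section 4.3 compares the result with the usual stable semantics.

### 4.1 Decompositions

**Definition 1.** A *decomposition* of an ndao $\mathcal O$ is a factorization $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_k$ such that
$$\mathcal O_l(x,y)=\mathcal O^1(x,y)\times\dots\times\mathcal O^k(x,y),$$
where $\mathcal O^j(x,y)\subseteq\mathcal L_j$ does not depend on $x_{j+1},\dots,x_k$.

Every ndao has the trivial decomposition with $k=1$. The dependence on $y$ is unrestricted, so recursion through negation may involve all components. For the rest of this section we fix an ndao and a decomposition.

Write $u[j:=w]$ for $u$ with its $j$-th coordinate replaced by $w$, and put
$$\mathrm{Pre}_j(u,z)=\{w\in\mathcal L_j\mid\mathcal O^j(u[j:=w],z)\preceq^S\{w\}\}.$$
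Intuitively, $u$ supplies the positive inputs of component $j$ and $z$ its negative inputs. This set contains the top of $\mathcal L_j$ and depends on $u$ only through $u_1,\dots,u_{j-1}$. Let $C_j(u,z)$ be the set of its minimal elements. Monotonicity of $\mathcal O$ gives
$$u'\le u\ \text{ and }\ z\le z'\quad\Longrightarrow\quad\mathrm{Pre}_j(u,z)\subseteq\mathrm{Pre}_j(u',z').\tag{2}$$

**Lemma 3.** *Let $b\le v$. Then $v$ is minimal among the elements of $\mathrm{Pre}(z)$ above $b$ iff, for every $j$, $v_j$ is minimal among the elements of $\mathrm{Pre}_j(v,z)$ above $b_j$. In particular, $v\in C(z)$ iff $v_j\in C_j(v,z)$ for every $j$.*

*Proof.* By definition, $v\in\mathrm{Pre}(z)$ iff $v_j\in\mathrm{Pre}_j(v,z)$ for all $j$. Assume that this holds.

If $b\le v'<v$ and $v'\in\mathrm{Pre}(z)$, let $j$ be the first index with $v'_j<v_j$. Then $v'_j\in\mathrm{Pre}_j(v',z)=\mathrm{Pre}_j(v,z)$, so $v_j$ is not minimal. Conversely, if $b_j\le w<v_j$ and $w\in\mathrm{Pre}_j(v,z)$, then $v[j:=w]\in\mathrm{Pre}(z)$ by (2), so $v$ is not minimal. The last claim is the case $b=\bot$, by Lemma 1. ∎

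### 4.2 The Ranked Stable Operator

The intuition is as follows. A reasoner resolves choices according to one fixed preference, which favours smaller elements. If the inputs of a component are only partly known, it is also unknown which choice the reasoner will make. The upper bound should therefore cover the preferred choice for every way of completing the inputs, together with the further choices that these make necessary.

**Definition 2.** A *ranking* $\prec$ consists of a linear extension of $\le$ on each $\mathcal L_j$. Given a ranking and a consistent pair $(x,y)$:

- $m_j(u,z,w)$ is the first element of $\{v\in\mathrm{Pre}_j(u,z)\mid w\le v\}$;
- $v\in\mathcal L_j$ is *$(x,y)$-closed* if $m_j(u,z,w)\le v$ for all $u,z\in[x,y]$ and all $w\le v$;
- $U_j(x,y)$ is the least $(x,y)$-closed element of $\mathcal L_j$.

The least closed element exists because the top is closed and a meet of closed elements is closed. Note also that the first element of a set is a minimal element of that set.

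**Definition 3.** A consistent pair $(x,y)$ is *$\prec$-stable at $j$* if
$$x_j\in C_j(x,y)\quad\text{and}\quad y_j=U_j(x,y).$$
It is a *ranked stable fixpoint* if, for some ranking $\prec$, it is $\prec$-stable at every $j$.

Such pairs exist for every ranking, even when some components are treated as fixed inputs.

**Theorem 2.** *Let $\mathcal O$ be an ndao on a finite lattice, with any decomposition and any ranking $\prec$. Let $F\subseteq\{1,\dots,k\}$. Every choice of $x_j\le y_j$ for $j\notin F$ extends to a consistent pair that is $\prec$-stable at every $j\in F$. In particular, $\mathcal O$ has a ranked stable fixpoint.*

*Proof.* Keep the coordinates outside $F$ fixed. On the consistent pairs of $\prod_{j\in F}\mathcal L_j$, define the *ranked stable operator* by
$$\mathcal S_l(x,y)=\prod_{j\in F}C_j(x,y),\qquad\mathcal S_u(x,y)=\{(U_j(x,y))_{j\in F}\}.$$

Let $(x,y)\le_i(x',y')$. By (2), $\mathrm{Pre}_j(x',y')\subseteq\mathrm{Pre}_j(x,y)$, and so $C_j(x,y)\preceq^S C_j(x',y')$. Since $[x',y']\subseteq[x,y]$, every $(x,y)$-closed element is $(x',y')$-closed, and so $U_j(x',y')\le U_j(x,y)$. Thus $\mathcal S$ is monotonic.

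For every consistent pair, $m_j(x,y,\bot)$ belongs to $C_j(x,y)$ and lies below $U_j(x,y)$. Hence Theorem 1 applies. ∎

### 4.3 The Relationship with Stable Fixpoints

**Theorem 3.** *Let $\mathcal O$ be an ndao on a finite lattice, with any decomposition, and let $(x,y)$ be consistent.*

1. *If $(x,y)$ is a ranked stable fixpoint, then $x\in C(y)$ and $y\in\mathrm{Pre}(x)$.*
2. *If $x\in C(y)$ and $y$ is minimal among the elements of $\mathrm{Pre}(x)$ above $x$, then $(x,y)$ is a ranked stable fixpoint. For symmetric $\mathcal O$, this covers all consistent stable fixpoints.*
3. *$(x,x)$ is a ranked stable fixpoint iff $x\in C(x)$.*
4. *If $\mathcal O$ is symmetric and deterministic, its ranked stable fixpoints are exactly its consistent stable fixpoints.*
5. *If $(x,y)$ is $\prec$-stable at $j$, and $\mathrm{Pre}_j(u,z)$ is the same set for all $u,z\in[x,y]$, then $x_j=y_j$.*

*Proof.* By (2),
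$$\mathrm{Pre}_j(y,x)\subseteq\mathrm{Pre}_j(u,z)\quad\text{for all }u,z\in[x,y].\tag{3}$$

Item 1. Lemma 3 gives $x\in C(y)$. Since $y_j$ is closed, $y_j=m_j(y,x,y_j)\in\mathrm{Pre}_j(y,x)$. This holds for every $j$, so $y\in\mathrm{Pre}(x)$.

Item 2. Rank $\mathcal L_j$ by listing first the elements below $x_j$, then the remaining elements below $y_j$, and then the rest, each group in an order that extends $\le$. By Lemma 3, $x_j$ is minimal in $\mathrm{Pre}_j(x,y)$, and $y_j$ is minimal among the elements of $\mathrm{Pre}_j(y,x)$ above $x_j$. Hence
$$m_j(x,y,\bot)=x_j\quad\text{and}\quad m_j(y,x,x_j)=y_j,$$
which gives $y_j\le U_j(x,y)$. On the other hand, $y_j$ is closed, by (3) and because the elements below $y_j$ come first. So $U_j(x,y)=y_j$.

Item 3 follows from Items 1 and 2.

Item 4. Here $\mathrm{Pre}_j(u,z)$ is the set of pre-fixpoints of a monotonic map, so it is closed under meets. Thus $m_j(u,z,w)$ is its least element above $w$, whatever the ranking. Let $v$ be the least element of $\mathrm{Pre}_j(y,x)$. By (3), $v$ is closed. Every closed element is above $m_j(y,x,\bot)=v$. Hence $C_j(y,x)=\{U_j(x,y)\}$, and the claim follows from Lemma 3.

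Item 5. Let $v$ be the first element of the common set. Then $m_j(u,z,w)=v$ for all $u,z\in[x,y]$ and $w\le v$, so $v$ is closed and $x_j\le y_j\le v$. Since $x_j$ belongs to the common set, in which $v$ is minimal, all three elements are equal. ∎

## 5 Application to Disjunctive Logic Programming

We first describe the decomposition of $\mathcal{IC}_{\mathcal P}$. For each rule $r$, draw an edge from every atom of $H(r)$ to every atom of $H(r)\cup B^+(r)$. The strongly connected components of this graph on $\mathcal A$ are the *blocks* of $\mathcal P$. List them so that no edge leads to a later block.

Each head lies within one block, so the lattices $\wp(B)$, for the blocks $B$, form a decomposition. We index components by blocks and write $x_B=x\cap B$. The set $\mathrm{Pre}_B(u,z)$ consists of those $w\subseteq B$ that meet $H(r)$ for every rule $r$ with
$$H(r)\subseteq B,\qquad B^+(r)\subseteq(u\setminus B)\cup w,\qquad B^-(r)\cap z=\emptyset.$$

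**Definition 4.** A *ranked stable model* of $\mathcal P$ is a ranked stable fixpoint of $\mathcal{IC}_{\mathcal P}$ for the decomposition into blocks.

**Example 1.** The program $\mathcal P_0$ has the single block $\mathcal A=\{p,q,r\}$. Rank $\{r\}$ first among the singletons, and consider $(\{p\},\mathcal A)$. The set $\{p\}$ is a minimal model of $\mathcal P_0^{\mathcal A}$. For $z=\{p\}$ the first model of the reduct is $\{p,q\}$, and for $z=\mathcal A$ it is $\{r\}$. So the least closed set is $\mathcal A$, and $(\{p\},\mathcal A)$ is a ranked stable model. By symmetry, so are $(\{q\},\mathcal A)$ and $(\{r\},\mathcal A)$.

**Example 2.** The program $\{p\lor q\leftarrow;\ q\leftarrow\neg s;\ s\leftarrow\neg s\}$ has three ranked stable models:
$$(\{q\},\{q,s\}),\qquad(\{p\},\{p,q,s\}),\qquad(\{q\},\{p,q,s\}).$$
The first arises when $\{q\}$ is ranked before $\{p\}$, and the other two arise otherwise. Only the first is a stable fixpoint of $\mathcal{IC}_{\mathcal P}$. The first two are three-valued stable models. In the third, $p$ stays undefined because it is undefined whether $q\leftarrow\neg s$ makes the disjunction redundant.

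### 5.1 Existence and Basic Properties

**Theorem 4.** *Let $\mathcal P$ be a finite program.*

1. *$\mathcal P$ has a ranked stable model.*
2. *Every ranked stable model $(x,y)$ is a weakly supported model, and $x$ is a minimal model of $\mathcal P^y$. Moreover, $y$ is founded: it is the least set $v$ such that $H(r)\cap y\subseteq v$ whenever $r\in\mathcal P^x$ and $B^+(r)\subseteq v$.*
3. *The total ranked stable models are exactly the answer sets.*
4. *Every three-valued stable model is a ranked stable model. If $\mathcal P$ is normal, the converse holds.*
5. *If $\mathcal P$ is stratified, its ranked stable models are exactly its perfect models.*

*Proof.* Item 1 is an instance of Theorem 2. Items 3 and 4 follow from Items 2–4 of Theorem 3, since $\mathcal{IC}_{\mathcal P}$ is deterministic for normal $\mathcal P$.

Item 2. By Item 1 of Theorem 3, $(x,y)$ is a model and $x$ is a minimal model of $\mathcal P^y$. Let $v\subseteq y$ be the least set described in the statement. We show $v_B=y_B$ by induction along the list of blocks. It suffices to show that $v_B$ is closed.

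Let $u,z\in[x,y]$, let $w\subseteq v_B$, and put $m=m_B(u,z,w)$. Since $y_B$ is closed, $m\subseteq y$. Consider a rule $r$ with head in $B$ such that $B^-(r)\cap z=\emptyset$ and $B^+(r)\subseteq(u\setminus B)\cup(m\cap v)$. Then $m$ contains an atom $a\in H(r)$. The rule survives in $\mathcal P^x$, and the induction hypothesis gives $B^+(r)\subseteq v$. Hence $a\in v$. This shows that $m\cap v\in\mathrm{Pre}_B(u,z)$. As $w\subseteq m\cap v$, minimality of $m$ gives $m\subseteq v$, as required.

Weak support now follows from foundedness for the undefined atoms, and from minimality of $x$ for the true ones.

Item 5. By Item 3 it suffices to show that every ranked stable model $(x,y)$ is total. The atoms of a block have the same level. If some block has $x_B\ne y_B$, take the earliest one among those of least level. In the rules with head in $B$, all negated atoms and all positive body atoms outside $B$ are then true or false. So $\mathrm{Pre}_B(u,z)$ is the same for all $u,z\in[x,y]$, which contradicts Item 5 of Theorem 3. ∎

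**Remark 1.** Theorem 4 also yields a well-founded semantics that consists of models. The $\le_i$-minimal ranked stable models of a finite program form a non-empty set, and every answer set extends one of them. This set reduces to the well-founded model for normal programs, and to the perfect models for stratified ones.

### 5.2 Modularity

Following Janhunen et al. [14], we view programs as modules with inputs and outputs. A *module* is a pair $(\mathcal P,\Omega)$ in which $\Omega\subseteq\mathcal A$ contains all head atoms of $\mathcal P$. The atoms outside $\Omega$ are its *inputs*. A block with at least two atoms consists of head atoms, so $\Omega$ is a union of blocks.

Let $\mathrm{RS}(\mathcal P,\Omega)$ be the set of interpretations that, for some ranking, are stable at every block in $\Omega$. Thus $\mathrm{RS}(\mathcal P,\mathcal A)$ is the set of ranked stable models. Finally, $S\subseteq\mathcal A$ is a *splitting set* if every rule with a head atom in $S$ has all its atoms in $S$. These rules form a program $\mathcal P_S$ over $S$.

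**Theorem 5.** *The following hold for finite programs.*

1. *Every three-valued assignment to the inputs of a module $(\mathcal P,\Omega)$ extends to a member of $\mathrm{RS}(\mathcal P,\Omega)$.*
2. *Let $(\mathcal P_1,\Omega_1)$ and $(\mathcal P_2,\Omega_2)$ be modules with $\Omega_1\cap\Omega_2=\emptyset$, such that no block of $\mathcal P_1\cup\mathcal P_2$ meets both $\Omega_1$ and $\Omega_2$. Then*
$$\mathrm{RS}(\mathcal P_1\cup\mathcal P_2,\Omega_1\cup\Omega_2)=\mathrm{RS}(\mathcal P_1,\Omega_1)\cap\mathrm{RS}(\mathcal P_2,\Omega_2).$$
3. *If $S$ is a splitting set, the ranked stable models of $\mathcal P_S$ are exactly the restrictions to $S$ of those of $\mathcal P$.*

*Proof.* Item 1 is an instance of Theorem 2.

Item 2. A block of the union that meets $\Omega_1$ lies within $\Omega_1$. Its edges therefore come from $\mathcal P_1$, and it is a block of $\mathcal P_1$. The same holds for $\Omega_2$, so both sides refer to the same blocks. Stability at a block depends only on the rules with head in that block and on its ranking. The rankings of different blocks are chosen independently, so both sides impose the same conditions.

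Item 3. No edge leaves $S$, so Item 2 applies to $(\mathcal P_S,S)$ and $(\mathcal P\setminus\mathcal P_S,\mathcal A\setminus S)$. The first module constrains only the atoms of $S$. By Item 1, every assignment to $S$ extends to one that satisfies the second. ∎

**Remark 2.** Any semantics that coincides with the three-valued stable semantics whenever the latter is non-empty violates Item 3. To see this, add $\neg a$ to every body of $\mathcal P_0$, and add the rules $a\leftarrow\neg b$ and $b\leftarrow\neg a$. The resulting program has the answer set $\{a\}$ and the splitting set $S=\{a,b\}$. The model $(\{b\},\{b\})$ of $\mathcal P_S$ extends to no three-valued stable model, because $\mathcal P_0$ has none.

### 5.3 Complexity of Reasoning

A ranking can have exponential size, but only a small part of it is needed to certify a model.

**Theorem 6.** *Deciding whether a given atom is true in some ranked stable model of a finite program is $\Sigma^P_2$-complete.*

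*Proof.* For positive programs the problem asks whether the atom belongs to a minimal model, by Item 5 of Theorem 4. This is $\Sigma^P_2$-hard [10].

For membership, we claim that $U_B(x,y)=y_B$ holds for some ranking iff $y_B\in\mathrm{Pre}_B(y,x)$ and there is a certificate of the following form. It consists of at most $|B|$ tuples $(u_t,z_t,w_t,v_t)$ with $u_t,z_t\in[x,y]$, and a strict linear order $\lhd$ on the distinct sets $v_t$, such that:

- $w_t\subseteq\bigcup_{s<t}v_s$ for each $t$, and $\bigcup_t v_t=y_B$;
- $v_t$ is a minimal element of $X_t=\{v\in\mathrm{Pre}_B(u_t,z_t)\mid w_t\subseteq v\}$;
- if $v_s\lhd v_t$, then no subset of $v_s$ belongs to $X_t$.

[$\Rightarrow$] We have $y_B=m_B(y,x,y_B)\in\mathrm{Pre}_B(y,x)$. Start from the empty set. As long as the current union is not closed, add a set $v_t=m_B(u_t,z_t,w_t)$ that witnesses this. The union stays within $y_B$ and grows at each step, so it reaches $y_B$ in at most $|B|$ steps. Let $\lhd$ be the order of the ranking.

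[$\Leftarrow$] Go through the sets $v_t$ in the order $\lhd$, listing for each its subsets that have not yet been listed. Then list the remaining subsets of $y_B$, and then the rest. Order each group by an extension of $\subseteq$. Under this ranking $m_B(u_t,z_t,w_t)=v_t$, so $y_B\subseteq U_B(x,y)$ by induction on $t$. Also, $y_B$ is closed, by (3) and because its subsets come first.

It now suffices to guess $(x,y)$ and one certificate per block. The conditions above and the conditions $x_B\in C_B(x,y)$ can all be checked in coNP. ∎

## 6 The Limits of Existence

Our proof uses Brouwer's theorem and finiteness, and deterministic AFT needs neither. This section shows that both have a source that is independent of our definition. We consider negative programs and two postulates.

**Definition 5.** An interpretation is *acceptable* for a negative program $\mathcal P$ if it satisfies:

**(T)** Every rule with a true body has a true head atom.

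**(F)** An atom $a$ is false if every rule with $a$ in its head either has a false body, or has a head atom $b\ne a$ for which $\mathcal P$ contains a rule $b\leftarrow\phi$ with $\phi$ true.

Postulate (T) is part of being a model. Postulate (F) says that an atom is false if all its rules are blocked or subsumed.

**Proposition 1.** *Every ranked stable model of a finite negative program is acceptable. Hence so is every three-valued stable model.*

*Proof.* (T) holds in every model. Suppose that $a$ satisfies the premise of (F) in $(x,y)$, and let $z\in[x,y]$. Rules with a false body are absent from $\mathcal P^z$, and rules with a true body are present. Therefore:

$(\ast)$ Every head in $\mathcal P^z$ that contains $a$ contains another atom that is a fact of $\mathcal P^z$.

Let $B$ be the block of $a$. By $(\ast)$, removing $a$ from a member of $\mathrm{Pre}_B(u,z)$ yields another member. So $a\notin m_B(u,z,w)$ whenever $a\notin w$. Thus $y_B\setminus\{a\}$ is closed, and $a\notin y$. The second claim follows from Item 4 of Theorem 4. ∎

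### 6.1 Finding a Model Is PPAD-Complete

We use two known results about the class PPAD of total search problems [16].

The first is [11, Proposition 2.2]. Finding a point $t$ with $\|g(t)-t\|_\infty\le\varepsilon$ is in PPAD for every family of self-maps $g$ of unit cubes that are computable in polynomial time and have polynomially bounded Lipschitz constants.

The second is the PPAD-completeness of PURE-CIRCUIT [7, Theorem 2.1]. An instance is a set of nodes and gates, where each gate involves three distinct nodes and each node is the output of exactly one gate. The task is to make each node true, false or undefined, subject to the following constraints:

- A NOR gate has inputs $a,b$ and output $d$. If both inputs are false, $d$ is true. If some input is true, $d$ is false.
- A PURIFY gate has input $a$ and outputs $b,d$. At least one output is not undefined. If $a$ is not undefined, both outputs have the value of $a$.

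The *width* of a program is the largest number of atoms that occur in the rules with head in one block.

**Theorem 7.** *The following problems are PPAD-complete:*

1. *finding an acceptable interpretation of a finite negative program;*
2. *for any fixed $\ell\ge4$, finding a ranked stable model of a finite program of width at most $\ell$.*

*Hardness holds for negative programs with at most two atoms in each head.*

*Proof.* *Hardness.* Translate a NOR gate into $d\leftarrow\neg a\land\neg b$. Translate a PURIFY gate, using two fresh atoms $a'$ and $d'$, into
$$a'\leftarrow\neg a;\qquad b\lor d'\leftarrow;\qquad b\leftarrow\neg a';\qquad d'\leftarrow\neg a;\qquad d\leftarrow\neg d'.$$
The resulting program is negative and has width at most 4. All rules with a given atom in the head come from a single gate.

Consider an acceptable interpretation. The NOR constraints follow directly from (T) and (F). For a PURIFY gate we argue as follows.

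- By (T), $b$ or $d'$ is true. In the second case $d$ is false by (F). So some output is not undefined.
- If $a$ is true, then $a'$ is false, and $b\leftarrow\neg a'$ has a true body. So $b$ is true, $d'$ is false by (F), and $d$ is true.
- If $a$ is false, then $a'$ is true, and $d'\leftarrow\neg a$ has a true body. So $d'$ is true, and $b$ and $d$ are false by (F).

The interpretation thus solves the instance. By Proposition 1, both problems are PPAD-hard.

*Membership of Problem 1.* The reduct $\mathcal P^z$ is a set of disjunctive facts, so a minimal model $c(z)$ can be found greedily. The map $g$ in the proof of Lemma 2 is then computable in polynomial time, using at most $|\mathcal A|+1$ evaluations of $c$. Hence finding a pair as in Lemma 2 is in PPAD.

Such a pair is acceptable. By (a), $x$ meets every head of $\mathcal P^z$ for some $z\subseteq y$, and $\mathcal P^y\subseteq\mathcal P^z$. This gives (T). By $(\ast)$, an atom that satisfies the premise of (F) belongs to no $c(z)$ with $z\in[x,y]$. By (b), it is false.

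*Membership of Problem 2.* Fix any ranking. For bounded width, each $C_B(x,y)$ and $U_B(x,y)$ can be computed in polynomial time by enumerating assignments to the relevant atoms. So finding the starting pair in the proof of Theorem 1 is in PPAD. The subsequent iteration changes the pair at most $|\mathcal A|$ times, and each step is computed block by block. ∎

Consequently, if a semantics gives every finite negative program a non-empty set of acceptable interpretations, then computing one of them is PPAD-hard. Unless PPAD can be solved in polynomial time, no such semantics has a polynomial-time construction like the one for the well-founded model.

### 6.2 Infinite Programs

We now allow infinitely many rules and atoms, each rule still being finite. Definition 5 is unchanged.

**Theorem 8.**

1. *A negative program in which each atom occurs in the heads of only finitely many rules has an acceptable interpretation.*
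2. *The ground instantiation of the following program, over the terms $0,s(0),s(s(0)),\dots$, has no acceptable interpretation:*
$$\begin{array}{lll}
p(X)\lor q(s(X))\leftarrow; & \quad p(X)\leftarrow\neg q(X); & \quad e\leftarrow\neg p(X);\\[2pt]
q(s(X))\leftarrow\neg w(X); & \quad w(X)\leftarrow\neg q(X); & \quad q(0)\leftarrow\neg e.
\end{array}$$
*Here $e$ is the only atom that occurs in infinitely many heads.*

*Proof.* Item 1. Each instance of (T) or (F) constrains finitely many atoms. By compactness it suffices to satisfy finitely many instances at a time. Take a finite subprogram that contains the rules in the chosen instances of (T). For each chosen instance of (F), say for the atom $a$, also include all rules whose head contains $a$ or an atom that shares a head with $a$. The chosen instances are the same for this subprogram. They are satisfiable by Theorem 4 and Proposition 1.

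Item 2. Write $p_n,q_n,w_n$ for the ground atoms, and suppose that an acceptable interpretation exists. We make two observations.

(i) If $q_n$ is true, then $p_n$ is false. Indeed, $w_n$ is false by (F), so $q_{n+1}\leftarrow\neg w_n$ has a true body, and (F) applies to $p_n$.

(ii) If $q_n$ is false, then $q_{n+1}$ is false. Indeed, $w_n$ is true by (T), and $p_n\leftarrow\neg q_n$ has a true body, so (F) applies to $q_{n+1}$.

Suppose that some $q_n$ is true. By (i) and (T), $e$ is true, so $q_0$ is false by (F). By (ii), every $q_n$ is false, a contradiction.

Hence no $q_n$ is true. Applying (T) to the disjunctions shows that every $p_n$ is true. Then $e$ is false by (F), and $q_0$ is true by (T). This is again a contradiction. ∎

Thus no semantics that obeys (T) and (F) is non-empty on all finite first-order programs with function symbols. In particular, an existence theorem that yields acceptable interpretations cannot hold on all complete lattices.

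## 7 Related Work

This work builds on the framework of Heyninck, Arieli and Bogaerts [12] and on the semantics of Przymusinski [17]. Partial equilibrium logic [5] extends the latter and inherits its failure of existence.

Several other semantics are defined for all finite programs. D-WFS [4], the semantics of Alcântara, Damásio and Pereira [1], and the well-founded state [12] return sets of conclusions or states. The infinite-valued semantics of [6] generalizes the well-founded model rather than the stable models. Semi-equilibrium models [2], formulated within non-deterministic AFT in [13], reduce to the answer sets whenever there are any. They therefore differ from three-valued stable models already on normal programs.

The closest in aim is Seipel's partial evidential stable semantics [19]. It keeps the three-valued stable models when they exist and selects other minimal models otherwise. By Remark 2, a repair of this kind cannot satisfy Theorem 5.

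Ranging over all completions of an input is the idea behind ultimate approximations [9]. The map in Lemma 2 is a rescaled and truncated form of the level-set extension associated with Lovász [15]. Theorem 1 is close to the fixpoint theorems for maps with acyclic values on finite spaces [3]; we gave a direct proof because it also yields membership in PPAD.

The PURIFY gate and its hardness are due to Deligkas, Fearnley, Hollender and Melissourgos [7], who note the connection of their gates with Kleene's logic. Section 6 rests on the observation that one disjunctive fact and a few normal rules implement this gate. The counterexample in Theorem 8 chains such gates. It is reminiscent of Restall's proof of $\omega$-inconsistency for truth in Łukasiewicz logic [18].

## 8 Summary, Conclusion, and Future Work

We have shown that every ndao on a finite lattice has a ranked stable fixpoint. Finite disjunctive programs thereby receive a non-empty and modular three-valued semantics that preserves their answer sets. The following table summarizes the results for programs.

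| Programs | Object | Always exists | Finding one | Result |
|---|---|---|---|---|
| finite, normal | ranked (= three-valued) stable model | yes | polynomial time (well-founded model) | Th. 4 |
| finite, width at most a fixed $\ell\ge4$ | ranked stable model | yes | PPAD-complete | Th. 4, 7 |
| finite | ranked stable model | yes | PPAD-hard | Th. 4, 7 |
| finite, negative | acceptable interpretation | yes | PPAD-complete | Th. 7 |
| negative, finitely many rules per head atom | acceptable interpretation | yes | – | Th. 8 |
| negative, countable | acceptable interpretation | no | – | Th. 8 |

We do not claim that the ranked stable semantics is the smallest one with the properties in Theorems 4 and 5. Determining the minimal such semantics is open. Theorem 2 also applies to any other formalism described by an ndao on a finite lattice, and disjunctive programs with aggregates and disjunctive default logic are natural candidates for study.
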